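# The Least Bias of Separable Outlier Rejection without Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a small $\ell^1$-term to an unbiased sparsity penalty, as proposed by Olsson, Carlsson and Gerosa, trades bias for fewer poor local minimizers. We determine how favourable this trade can be in linear fitting and registration when a random fraction $\varepsilon<1/2$ of the measurements are outliers. Let $\kappa=\varepsilon/(1-\varepsilon)$. In the large-sample limit, with symmetric unimodal noise, distant outliers give the best convex loss a worst-case normalized bias of $\kappa$. We prove that for every Lipschitz loss with a limiting slope, the worst-case bias of the local minimizers is at least $\kappa^2$. A quadratic envelope plus an $\ell^1$-term comes arbitrarily close to $\kappa^2$ and has exactly one stationary point whatever the outlier values are.

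We then consider one unknown parameter and $N$ points that follow two well separated hypotheses, with unit Gaussian noise. Suppose the objective is a sum over the points and, with probability tending to one, descends towards the majority hypothesis from every starting point. The best possible error is then asymptotically $a(\kappa)/\sqrt{\log N}$ for a translation and $\sqrt2\,a(\kappa)/\log N$ for a scaling of Gaussian points. The constant $a(\kappa)$ solves an extremal problem for entire functions and lies between $\kappa^2$ and $2\kappa^2$ when $\varepsilon\le 0.4$.

## 1. Introduction and Background

Outliers in a linear fitting problem can be absorbed by a sparse vector of corrections. Given observations $(M_i,v_i)$, one estimates the parameter $y$ by solving

$$\min_{x,y}\ \sum_{i=1}^N \Big(f(|x_i|)+|M_iy-v_i+x_i|^2\Big). \tag{1}$$

With $f(t)=\lambda t$ the problem is convex, but every outlier pulls on the solution however distant it is. With a bounded $f$ the pull disappears and poor local minimizers appear instead.

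Olsson, Carlsson and Gerosa [14] proposed a compromise: the quadratic envelope [3] $\mathcal Q_\gamma(\mu\|\cdot\|_0)$ plus $\lambda\|\cdot\|_1$. This corresponds to

$$f(t)=\mu-\max\big(\sqrt\mu-\sqrt{\gamma/2}\;t,\,0\big)^2+\lambda t, \tag{2}$$

where they take $\gamma=2$. The non-convex part is the minimax concave penalty [18]. Their theory separates sparse stationary points under a restricted isometry property. Their registration experiments, in which the data support two strong hypotheses, indicate that a small $\lambda$ also helps to avoid dense local minimizers. This leaves open how large $\lambda$ must be, and whether another penalty could achieve the same with less bias.

Eliminating $x$ from (1) gives an M-estimator [1, 16], and the bias of such estimators has a long history. Huber [8] showed that the median minimizes the worst-case bias of a location estimate, and Martin, Yohai and Zamar [11] treated regression. These results place no requirement on local minimizers. For non-convex losses, uniqueness of the stationary point within a bounded parameter set was shown in [12] for symmetric noise, and in [19] for sufficiently small contamination. The landscape of unsquared distances over rotations is studied in [15]. In sparse regression, [20] constructs a design on which separable penalties have poor local minimizers. To our knowledge the least bias that is compatible with a single local minimizer in (1) has not been determined.

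Our contributions are the following. The first two concern the large-sample objective in the model of Section 2.

- For the regularizer of [14], local minimizers can be arbitrarily distant if $\lambda<2\sqrt\mu\,\varepsilon/(1-2\varepsilon)$. They stay bounded if $\lambda$ exceeds this value.
- Among Lipschitz losses with a limiting slope, non-convexity can square the bias caused by distant outliers, from $\kappa$ to $\kappa^2$, and can do no more. The family (2) approaches this limit once $\gamma$ is allowed to vary.
- With one unknown and two Gaussian hypotheses, objectives that are sums over the data and descend correctly from every start converge only logarithmically in $N$. We find the rates and their sharp constants.

## 2. Losses and Outlier Bias

In this section we describe the model and define the bias. Let $M$ be a random $k\times d$ matrix with $M\neq0$ almost surely, $\mathbb E\|M\|^2<\infty$ and $\mathbb E M^TM\succ0$. Then there is an $m>0$ such that

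$$\mathbb E|My|\ge m|y|\quad\text{for all } y. \tag{3}$$

The entrywise formulation of [14] has $k=1$, with each row treated as an observation. Using one correction per 2D point gives $k=2$.

The noise $\xi\in\mathbb R^k$ is independent of $M$. It has a positive density $\phi$ that is a non-increasing function of $|\xi|$. Independently of $M$ and $\xi$, an observation is an inlier $v=My_0+\xi$ with probability $1-\varepsilon$, where $0<\varepsilon<1/2$. Otherwise it is an outlier $v=My_0+o$, where the offset $o$ may have any joint law with $M$. Until Section 4.3 we take $y_0=0$.

By a *loss* we mean a Lipschitz function $\ell:[0,\infty)\to[0,\infty)$, not identically zero, such that $\ell(0)=0$ and $\ell'$ has a limit at infinity. We write

$$\lambda=\lim_{z\to\infty}\ell'(z)\ge0,\qquad \tau=\operatorname{ess\,sup}\ell'>0.$$

Minimizing (1) over $x$ gives the loss $\ell(z)=\min_{t\ge0}\{f(t)+(t-z)^2\}$. For (2) with $0<\gamma<2$, solving this strictly convex problem gives $\tau=\lambda+\sqrt{2\gamma\mu}$ and

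$$\ell'(z)=\begin{cases}2z& z\le\tau/2\\ \max\big(\lambda,\ \tau-\beta(z-\tau/2)\big)& z\ge\tau/2\end{cases},\qquad \beta=\frac{2\gamma}{2-\gamma}. \tag{4}$$

For $\gamma=2$ the slope jumps from $\tau=2\sqrt\mu+\lambda$ down to $\lambda$ at $z=\tau/2$. A local minimizer in $y$, together with its optimal $x$, is a local minimizer of (1).

Up to normalization, the large-sample limit of $\sum_i\ell(|M_iy-v_i|)$ is

$$L_o(y)=R(y)+\kappa\,\mathbb E\big[\ell(|My-o|)-\ell(|o|)\big],\qquad R(y)=\mathbb E\big[\ell(|My-\xi|)-\ell(|\xi|)\big].$$

The function $t\mapsto\mathbb E[\ell(|t-\xi|)-\ell(|\xi|)]$ is radial, and its gradient is the convolution of a bounded function with $\phi$. The gradient therefore equals $\chi_\ell(|t|)\,t/|t|$, where $\chi_\ell$ is bounded and continuous and $\chi_\ell(0)=0$. By dominated convergence $\chi_\ell(s)\to\lambda$ as $s\to\infty$. For $y\ne0$ we measure the restoring force of the inliers by

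$$D_\ell(y)=\frac{\langle\nabla R(y),y\rangle}{\mathbb E|My|}=\frac{\mathbb E\big[|My|\,\chi_\ell(|My|)\big]}{\mathbb E|My|}.$$

**Lemma 1.** *If $\ell_1'\le\ell_2'$ almost everywhere then $D_{\ell_1}\le D_{\ell_2}$. For every loss, $D_\ell(y)\to\lambda$ as $|y|\to\infty$.*

*Proof.* Pairing $r$ with $-r$ gives

$$|t|\,\chi_\ell(|t|)=\frac12\int \ell'(|r|)\,\frac{\langle r,t\rangle}{|r|}\,\big(\phi(t-r)-\phi(t+r)\big)\,dr .$$

The factor multiplying $\ell'$ is non-negative, which proves the first claim. If $|\chi_\ell-\lambda|\le\eta$ on $[K,\infty)$, then (3) gives $|D_\ell(y)-\lambda|\le\eta+K\sup|\chi_\ell-\lambda|/(m|y|)$. This proves the second. ∎

For $\ell(z)=z$ we write $H=\chi_\ell$ and $D=D_\ell$, with $D(0)=0$. Lemma 1 shows that every loss satisfies

$$D_\ell\le\tau D. \tag{5}$$

We use $D(y)\in[0,1)$ as the *normalized error* of $y$. It depends only on the design and the noise. The function $H$ increases strictly from $0$ to $1$, and for $k=1$ it is $H(s)=\mathbb P(|\xi|<s)$. Thus $H^{-1}(D(y))$ is a mean displacement of the fitted points, and it equals $|y|$ for translations, $M=I$. For Gaussian noise $D(y)$ is comparable to $|y|$ near $0$.

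We call a sequence of offsets $o_j$ *receding* if $|o_j|\to\infty$ in probability. The *bias* of a loss is

$$B(\ell)=\sup\ \limsup_{j\to\infty}D(y_j),$$

where the supremum is over all receding sequences $o_j$ and all local minimizers $y_j$ of $L_{o_j}$. When the local minimizer is unique, this is the worst error that distant outliers cause in the estimate.

## 3. Distant Local Minimizers

In this section we show that the ratio $\lambda/\tau$ decides whether outliers can hold a local minimizer far from the truth.

**Theorem 1.** *Let $\ell$ be a loss in the model of Section 2.*

*(a) If $\lambda<\kappa\tau$, there are a receding sequence $o_j$ and local minimizers $y_j$ of $L_{o_j}$ with $|y_j|\to\infty$. In particular $B(\ell)=1$.*

*(b) If $\lambda>\kappa\tau$ and $\ell$ is non-decreasing, there is a ball outside which every $L_o$ increases strictly along all rays from $0$.*

*Proof.* (b) For a unit vector $u$, the derivative of $s\mapsto R(su)$ is $D_\ell(su)\,\mathbb E|Mu|$. The outlier term has Lipschitz constant at most $\kappa\tau\,\mathbb E|Mu|$ in $s$. By Lemma 1, $D_\ell>\kappa\tau$ outside some ball.

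(a) We first find a residual at which the loss is both steep and curved upwards. Fix $\tau'\in(\lambda/\kappa,\tau)$. The function $\ell(z)-\tau'z$ fails to be non-increasing. Hence there are $z_1,c>0$ such that $\ell(z)-\tau'z-cz^2$ attains its minimum over $[0,z_1]$ at some $z_0<z_1$.

Put $w_0=z_1-z_0$ and $\tau_0=\tau'+2cz_0$. There is a constant $C$ such that, for all unit vectors $e$ and all $w\in\mathbb R^k$,

$$\ell(|z_0e+w|)-\ell(z_0)\ \ge\ \tau_0\langle e,w\rangle+c|w|^2-C|w|^2\,\mathbf 1_{|w|>w_0}. \tag{6}$$

For $|w|\le w_0$ this follows from the minimality of $z_0$ and from $|z_0e+w|\ge z_0+\langle e,w\rangle$. For $|w|>w_0$ it follows from the Lipschitz property.

By Fubini's theorem there is a $u$ with $Mu\ne0$ almost surely. Let $e=Mu/|Mu|$, and let $\sigma$ be an independent random sign with mean $-\lambda/(\kappa\tau_0)\in(-1,0]$. The offsets

$$o_j=jMu-\sigma z_0e$$

are receding. By dominated convergence, $L_{o_j}(ju+h)-L_{o_j}(ju)$ tends to

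$$G(h)=\lambda\,\mathbb E\langle e,Mh\rangle+\kappa\,\mathbb E\big[\ell(|\sigma z_0e+Mh|)-\ell(z_0)\big].$$

The convergence is locally uniform, because the functions share a Lipschitz constant. When we apply (6) with $\sigma e$ in place of $e$, the linear terms cancel and

$$G(h)\ge\kappa c\,\mathbb E|Mh|^2-\kappa C\,\mathbb E\big[|Mh|^2\mathbf 1_{|Mh|>w_0}\big].$$

The last term is $o(|h|^2)$, so $G>0$ on a small sphere $|h|=h_0$. For large $j$, the objective $L_{o_j}$ is therefore smaller at $ju$ than anywhere on the sphere of radius $h_0$ around $ju$. It has a local minimizer $y_j$ inside that sphere, and $D(y_j)\to1$ by Lemma 1. ∎

Inserting $\tau=2\sqrt\mu+\lambda$ gives the threshold for the regularizer of [14].

**Corollary 1.** *In the model of Section 2, use (2) with $\gamma=2$ and let*

$$\lambda^*=\frac{2\varepsilon}{1-2\varepsilon}\sqrt\mu .$$

*The local minimizers of $L_o$ are bounded uniformly in $o$ if $\lambda>\lambda^*$. They are not if $\lambda<\lambda^*$.*

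Starting from the least squares solution, as in [14], does not avoid these minimizers. Assume $\mathbb E|\xi|<\infty$, and replace $o_j$ by $Mw_j$ on an independent event of probability $1/j$. The vector $w_j$ can be chosen so that the least squares solution is $ju$. The objective changes by a function with Lipschitz constant $O(1/j)$, so for large $j$ every continuous descent path from $ju$ stays inside the sphere.

## 4. The Least Bias

By Theorem 1 the tail slope must be at least $\kappa\tau$. Distant outliers have relative weight $\kappa$, so they can pull with force at least $\kappa^2\tau$. In this section we show that this determines the least bias exactly.

**Theorem 2.** *In the model of Section 2 the following hold.*

*(a) Every loss has $B(\ell)\ge\kappa^2$. Every convex loss has $B(\ell)\ge\kappa$, with equality for $\ell(z)=z$.*

*(b) For every $\eta>0$ there are $\mu,\lambda>0$ and $\gamma\in(0,2)$ such that the loss (4) has $B(\ell)\le\kappa^2+\eta$. Moreover, for every $o$ the objective $L_o$ has exactly one stationary point $y$. It is the global minimizer and satisfies $D(y)\le\kappa+\eta$.*

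For a one-dimensional translation, $\kappa$ is Huber's minimax bias over arbitrary outliers [8]. Part (b) thus gains against distant outliers while losing almost nothing in the worst case.

### 4.1. The Lower Bound

*Proof of Theorem 2(a).* By Theorem 1 we may assume $\lambda\ge\kappa\tau>0$. Convex losses have $\lambda=\tau$, so both lower bounds follow from $B(\ell)\ge\kappa\lambda/\tau$.

Let $J(y)=R(y)-\kappa\lambda\,\mathbb E|My|$. It is coercive by Lemma 1. It takes negative values near $0$, since $\nabla R(0)=0$. Its minimizers therefore form a compact set $K$ that excludes $0$. For $y\in K$, differentiating $J(sy)$ at $s=1$ gives $D_\ell(y)=\kappa\lambda$. By (5), $D\ge\kappa\lambda/\tau$ on $K$.

Fix $y^*\in K$. Let $e=My^*/|My^*|$, or a fixed unit vector when $My^*=0$, and take $o_j=je$. Then $L_{o_j}$ converges locally uniformly to

$$L_\infty(y)=R(y)-\kappa\lambda\,\mathbb E\langle e,My\rangle .$$

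We have $L_\infty\ge J$ with equality at $y^*$, so all minimizers of $L_\infty$ lie in $K$. Let $y_j$ minimize $L_{o_j}$ over a closed ball that contains $K$ in its interior. All accumulation points of $y_j$ lie in $K$. Hence $y_j$ is eventually a local minimizer, and $\liminf D(y_j)\ge\kappa\lambda/\tau$.

For $\ell(z)=z$, the proof of Theorem 1(b) shows that no point with $D(y)>\kappa$ is a local minimizer. This gives the equality. ∎

### 4.2. An Optimal Family of Regularizers

The slope (4) rises quickly and then descends slowly. This resembles the classical redescending estimators [7], except that we stop the descent just above $\kappa\tau$.

*Proof of Theorem 2(b).* Fix $\theta\in(\kappa,1)$ with $\kappa\theta\le\kappa^2+\eta/2$. We will choose $\tau\le1$ and then $\beta>0$. These determine $\gamma$ through (4), and we set $\lambda=\theta\tau$ and $\mu=(\tau-\lambda)^2/(2\gamma)$. Every $L_o$ is then continuously differentiable.

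*Localization.* Let $\ell_0$ be the loss with $\ell_0'(z)=\min(2z,\theta)$. Since $\ell'\ge\tau\ell_0'$, Lemma 1 gives $D_\ell\ge\tau D_{\ell_0}>\kappa\tau$ outside a closed ball $\mathcal B$ centred at $0$. Its radius $r_0$ does not depend on $\tau$ or $\beta$. As in Theorem 1(b), every $L_o$ has a global minimizer, and all its stationary points lie in $\mathcal B$.

*Choice of parameters.* We have $0\le1-\ell'(z)/\tau\le\mathbf 1_{z<\tau/2}+\min(1,\beta z/\tau)$. Among balls of a given radius, the one centred at $0$ has the largest noise probability. By (3), every non-zero $y\in\mathcal B$ therefore satisfies

$$D(y)-\frac{D_\ell(y)}{\tau}\le\frac{\mathbb E\|M\|}{m}\,\mathbb P\Big(|\xi|<\frac\tau2\Big)+\frac1m\,\mathbb E\Big[\|M\|\min\Big(1,\frac\beta\tau\big(r_0\|M\|+|\xi|\big)\Big)\Big].$$

Fix $\tau$ so that the first term is at most $\eta/4$. The second term is then at most $\eta/4$ for all sufficiently small $\beta$.

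*Uniqueness.* Write $\ell=\ell_1-w$, where $\ell_1'(z)=\min(2z,\tau)$. Since $0\le w''\le\beta$ and $0\le w'(z)/z\le\beta$, the function $r\mapsto w(|r|)$ has a $\beta$-Lipschitz gradient.

The outlier term of $\ell_1$ is convex. The inlier term of $\ell_1$ has Hessian at least

$$2\,\mathbb E\big[M^TM\,\mathbf 1_{|My-\xi|<\tau/2}\big].$$

This matrix is continuous in $y$ and positive definite, since $\phi>0$. It is therefore at least $c_\tau I$ on $\mathcal B$, for some $c_\tau>0$. Take $\beta$ so small that also $(1+\kappa)\beta\,\mathbb E\|M\|^2<c_\tau$. Then every $L_o$ is strictly convex on $\mathcal B$, and so has exactly one stationary point.

*Bias.* If this point $y$ is non-zero, the equation $\langle\nabla L_o(y),y\rangle=0$ gives

$$D(y)\le\frac\eta2+\frac{D_\ell(y)}\tau\le\frac\eta2+\kappa\,\frac{\mathbb E\big[|My|\,\ell'(|My-o|)\big]}{\tau\,\mathbb E|My|}. \tag{7}$$

The last fraction is at most $1$, so $D(y)\le\kappa+\eta$. Along a receding sequence,

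$$\mathbb E\Big[\|M\|\sup_{y\in\mathcal B}\big|\ell'(|My-o_j|)-\lambda\big|\Big]\to0 .$$

By (3), the fraction in (7) then tends to $\theta$ uniformly in $y$. Hence $B(\ell)\le\eta/2+\kappa\theta\le\kappa^2+\eta$. ∎

### 4.3. Other Additive Objectives

For a single translation the lower bound needs no structure beyond summation over the data. We call a function on $\mathbb R$ *$b$-accurate* if it is strictly decreasing on $(-\infty,y_0-b]$ and strictly increasing on $[y_0+b,\infty)$. For a continuous coercive function, this says exactly that all local minimizers lie within $b$ of $y_0$.

**Proposition 1.** *Let $d=k=1$, $M=1$ and $H(b)<\kappa^2$. Let $\rho(y;v)$ be any function such that each $\rho(y;\cdot)$ is integrable against every translate of $\phi$. Then there are true values $y_{0,j}$ and a receding sequence $o_j$ for which $y\mapsto\mathbb E\rho(y;v)$ is not $b$-accurate.*

The proof combines Huber's splitting of two densities [8] with the linearity argument used for elicitable functionals [6].

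*Proof.* Let $b'=H^{-1}(\kappa^2)>b$ and $\phi_t=\phi(\cdot-t)$. The positive part of $\phi_{b'}-\phi_{-b'}$ has mass $H(b')$. Hence $\phi_{b'}-\phi_{-b'}=\kappa^2(\pi_+-\pi_-)$ for two probability densities $\pi_\pm$. For every $j>b'$ this gives

$$(\phi_{-b'}+\kappa\phi_j)+\kappa(\phi_{-j}+\kappa\pi_+)=(\phi_{b'}+\kappa\phi_{-j})+\kappa(\phi_j+\kappa\pi_-).$$

Each bracket is a data density divided by $1-\varepsilon$, and its outliers recede as $j\to\infty$. The true value is at most $-b'$ in the two brackets on the left, and at least $b'$ in the two on the right. If all four objectives were $b$-accurate, one function would be both strictly increasing and strictly decreasing near $0$. ∎

## 5. Two Strong Hypotheses

The outliers above were adapted to the objective. In this section they simply follow a second transformation, as in the experiment of [14], and the sample is finite.

Let $d=k=1$, and let $\kappa=p/q$ for fixed integers $0<p<q$. We observe $N=(p+q)n$ independent pairs $(M_i,v_i)$. Of these, $qn$ satisfy $v=My_0+\xi$ and $pn$ satisfy $v=My_1+\xi$, where $\xi$ is standard Gaussian. We consider two designs:

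$$\text{translation: } M=1,\quad \omega_N=\sqrt{\log N};\qquad\qquad \text{scaling: } M\sim\mathcal N(0,1),\quad \omega_N=\frac{\log N}{\sqrt2}.$$

We call a sequence $b_N$ *attainable* if there are real measurable functions $\rho_N$ and numbers $T_N>0$ such that

$$y\mapsto\sum_{i=1}^N\rho_N(y;M_i,v_i)$$

is $b_N$-accurate with probability tending to one, uniformly over $|y_1-y_0|\ge T_N$. The separation $T_N$ may be as large as we like. Clustering followed by least squares then has error of order $N^{-1/2}$.

Let $\mathcal E$ be the set of odd entire functions of exponential type at most $1$ that map $\mathbb R$ into $[-1,1]$. Define

$$a(\kappa)=\inf\{a>0:\ \text{some }F\in\mathcal E\text{ satisfies }F\ge\kappa^2\text{ on }[a,\infty)\}.$$

This is a form of the problem of approximating the sign function studied by Eremenko and Yuditskii [5]. Appendix A shows that $\kappa^2\le a(\kappa)<\infty$, and that $a(\kappa)\le2\kappa^2$ for $\kappa\le2/3$.

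**Theorem 3.** *For both designs, $b_N=c/\omega_N$ is not attainable if $0<c<a(\kappa)$. If $c>a(\kappa)$, it is attainable with $T_N=1$ by objectives that are smooth in $y$.*

Logarithmic rates are familiar from Gaussian deconvolution [4], and from models in which each outlier has its own mean [10]. There they are information-theoretic. Here the model has only two parameters, and the slow rate is caused by the required shape of the objective.

### 5.1. The Lower Bound

We make no moment assumptions on $\rho_N$. The following lemma, proven in Appendix B, takes their place.

**Lemma 2.** *Let $U$ be a sum of independent identically distributed variables $X_i$, with $\mathbb P(|U|>2)\le\delta\le1/20$. Let $\tilde U=\sum_iX_i\mathbf 1_{|X_i|\le120}$. Then $\mathbb P(\tilde U\ne U)\le9\delta$ and $\mathbb E\tilde U^2\le C$, where $C$ is an absolute constant.*

*Proof of the first part of Theorem 3.* Suppose that $b_N=c/\omega_N$ is attainable, and let $c'>c$. We show that $a(\kappa)\le c'$. Put $b'=c'/\omega_N$, $h=b'-b_N$ and

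$$g(M,v)=\rho_N(-h;M,v)-\rho_N(h;M,v).$$

When the objective is $b_N$-accurate, $\sum_i g(M_i,v_i)$ is positive if $y_0\ge b'$ and negative if $y_0\le-b'$.

Let $s_N=\sqrt{\log N}$ for translation, and define $s_N>0$ by $2s_N^2=1-1/\log N$ for scaling. Put $W=s_N\log N$ and $Y=W+T_N$. Below, "with high probability" means with probability $1-o(1)$ for each $t$, uniformly in $t$.

*Step 1: confining the sums.* Let $S_t^{(r)}$ denote a sum of $rn$ independent copies of $g(M,Mt+\xi)$. Apply the assumption with $(y_0,y_1)=(t,-Y)$ and with $(y_0,y_1)=(-Y,t)$. With high probability,

$$S_t^{(q)}+S_{-Y}^{(p)}>0\quad(b'\le t\le W),\qquad S_{-Y}^{(q)}+S_t^{(p)}<0\quad(|t|\le W).$$

Add $q$ independent copies of the first relation, and $p$ of the second. With $Z=-S_{-Y}^{(pq)}$ this gives $S_t^{(q^2)}>Z$ and $S_t^{(p^2)}<Z$, respectively.

In each inequality the two sides are independent. Replacing $Z$ by a median $z$ of $Z$ therefore at most doubles the failure probability. Put $\Lambda_+=q^2z$ and $U_t=S_t^{(p^2q^2)}$. Adding copies once more gives, with high probability,

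$$U_t>\kappa^2\Lambda_+\quad(b'\le t\le W),\qquad U_t<\Lambda_+\quad(|t|\le W). \tag{8}$$

In particular $\Lambda_+>0$. The mirrored argument gives a $\Lambda_->0$ such that, with high probability,

$$U_t<-\kappa^2\Lambda_-\quad(-W\le t\le-b'),\qquad U_t>-\Lambda_-\quad(|t|\le W). \tag{9}$$

We rescale $g$ so that $\Lambda_++\Lambda_-=2$.

*Step 2: passing to means.* By Lemma 2, the truncated sums $\tilde U_t$ also satisfy (8) and (9) with high probability, and $\mathbb E\tilde U_t^2\le C$ for $|t|\le W$. By the Cauchy–Schwarz inequality, the means $u(t)=\mathbb E\tilde U_t$ satisfy (8) and (9) up to a uniform error $o(1)$. The odd part $u_*(t)=(u(t)-u(-t))/2$ therefore obeys

$$|u_*|\le1+o(1)\ \text{ on }[-W,W],\qquad u_*\ge\kappa^2-o(1)\ \text{ on }[b',W]. \tag{10}$$

*Step 3: analytic continuation.* Let $\tilde g=g\mathbf 1_{|g|\le120}$. Since $\tilde g$ is bounded, $u$ extends analytically to a neighbourhood of the strip $|\operatorname{Im}\zeta|\le s_N$, with

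$$u(t+is)=p^2q^2n\ \mathbb E\big[\tilde g(M,Mt+\xi)\,e^{isM\xi+s^2M^2/2}\big].$$

The exponential has mean $1$ and second absolute moment $\mathbb Ee^{s^2M^2}$. For $|t|\le W$, the variance of $\tilde g(M,Mt+\xi)$ is $O(1/N)$. On the rectangle $|t|\le W$, $|s|\le s_N$, Cauchy–Schwarz thus gives

$$|u_*(t+is)|\le K_N:=C'\big(N\,\mathbb Ee^{s_N^2M^2}\big)^{1/2}.$$

Here $K_N=C'N$ for translation and $K_N=C'N^{1/2}(\log N)^{1/4}$ for scaling. In both cases $\omega'=(1+\log K_N)/s_N$ satisfies $\omega'/\omega_N\to1$.

Consider $u_*(\zeta)\exp(i\omega'\zeta-\zeta^2/s_N^2)$ on the upper half of the rectangle. Its modulus is at most $1+o(1)$ on the bottom edge by (10). It is at most $1$ on the top edge, and at most $K_Ne^{1-\log^2N}=o(1)$ on the vertical edges. The maximum principle and conjugate symmetry give

$$|u_*(\zeta)|\le(1+o(1))\exp\big(\omega'|\operatorname{Im}\zeta|+|\zeta|^2/s_N^2\big)$$

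on the whole rectangle.

Since $\omega_Ns_N\to\infty$, Montel's theorem shows that a subsequence of $u_*(\zeta/\omega_N)$ converges locally uniformly to an entire function $F$ with $|F(\zeta)|\le e^{|\operatorname{Im}\zeta|}$. Thus $F\in\mathcal E$, and by (10) $F\ge\kappa^2$ on $[c',\infty)$. ∎

### 5.2. Attaining the Bound

We use Bernstein's inequality [2, Chapter 11]: an entire function $F$ of exponential type at most $\Omega$ that belongs to $L^r(\mathbb R)$ satisfies $\|F'\|_r\le\Omega\|F\|_r$, for $r=1$ and $r=\infty$. The next lemma is proven in Appendix A.

**Lemma 3.** *Let $a>a(\kappa)$ and $\eta>0$. There is an odd real entire function $F$ of exponential type at most $1+\eta$ such that $F'\in L^1(\mathbb R)$ and*

$$\lim_{x\to\infty}F(x)=\kappa,\qquad\sup_{\mathbb R}|F|<1,\qquad\inf_{[a,\infty)}F>\kappa^2. \tag{11}$$

*Proof of the second part of Theorem 3.* Choose $a>a(\kappa)$ and $\eta>0$ with $\theta:=(1+\eta)a/c<1$. Let $\psi(t)=F(at/b_N)$, with $F$ from Lemma 3. The type of $\psi$ is at most $\Omega=\theta\omega_N$.

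Put $m_0=1$ for translation and $m_0=\sqrt{\log N}$ for scaling, and let $P_0=\mathbb P(|M|\ge m_0)$. We undo the noise as in Stefanski's unbiased estimators [17], by defining $\rho_N(0;M,v)=0$ and

$$\partial_y\rho_N(y;M,v)=\sum_{j\ge0}w_j(M)\,\psi^{(2j)}\Big(y-\frac vM\Big),\qquad w_j(M)=\frac{\mathbf 1_{|M|\ge m_0}}{P_0\,j!}\Big(\frac{-1}{2M^2}\Big)^j .$$

Given $M$, the noise in $v/M$ is Gaussian with variance $M^{-2}$. By Taylor expansion, averaging over it applies the operator $\exp(\partial^2/(2M^2))$, which inverts the series above. Bernstein's inequality makes all these series absolutely convergent. The derivative of the objective, divided by $qn$, therefore has mean

$$\psi(y-y_0)+\kappa\,\psi(y-y_1). \tag{12}$$

Let $y\ge y_0+b_N$ and $|y_1-y_0|\ge1$. If $|y-y_1|\ge1/2$, then (12) is at least $\inf_{[a,\infty)}F-\kappa^2-o(1)$. Otherwise $y-y_0\ge1/2$, and (12) is at least $\kappa-\kappa\sup|F|-o(1)$. By (11), both bounds exceed a positive constant for large $N$. The case $y\le y_0-b_N$ is symmetric.

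It remains to bound the fluctuations uniformly in $y$. Consider either group of observations, let $n'$ be its size, and put

$$\Delta_j=\sup_{x\le\infty}\Big|\frac1{n'}\sum_i w_j(M_i)\mathbf 1_{v_i/M_i\le x}-\mathbb E\big[w_j(M)\mathbf 1_{v/M\le x}\big]\Big| .$$

Symmetrize with random signs, sort the observations by $v_i/M_i$, and apply Doob's $L^2$ maximal inequality. This gives

$$\mathbb E\Delta_j\le4\sqrt{\frac{\mathbb Ew_j^2}{n'}}\le\frac{4\,(2m_0^2)^{-j}}{j!\,\sqrt{n'P_0}}.$$

Writing $\psi^{(2j)}$ as its limit at $-\infty$ plus the integral of its derivative, we see that the $j$th term fluctuates by at most

$$\big(\|\psi^{(2j)}\|_\infty+\|\psi^{(2j+1)}\|_1\big)\Delta_j\le\big(1+\|F'\|_1\big)\Omega^{2j}\Delta_j .$$

Summing over $j$, the expected uniform deviation from (12) is $O\big(e^{\Omega^2/(2m_0^2)}/\sqrt{NP_0}\big)$. For translation this is $O(N^{(\theta^2-1)/2})$. For scaling $P_0=N^{-1/2+o(1)}$, and the bound is $N^{(\theta^2-1)/4+o(1)}$. Both bounds tend to zero and are independent of $y_0$ and $y_1$, so Markov's inequality completes the proof. ∎

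## 6. Consequences for Registration

The synthetic experiment of [14] has $\varepsilon=0.4$, $\mu=1$ and $\lambda=0.5$, whereas Corollary 1 gives $\lambda^*=4$. The reliability observed there therefore does not extend to arbitrary outlier values in large samples.

The table evaluates Theorem 2 for a one-dimensional translation with unit Gaussian noise. The relative gain from non-convexity is largest when outliers are few.

| $\varepsilon$ | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|
| Least error of convex losses, $H^{-1}(\kappa)$ | 0.140 | 0.319 | 0.566 | 0.967 |
| Infimum over all losses, $H^{-1}(\kappa^2)$ | 0.015 | 0.078 | 0.232 | 0.589 |

Our lower bounds concern a single objective that is a sum over the observations. They do not cover non-separable regularizers, or procedures in several stages such as a convex fit followed by refitting (see [9] for such estimators). The objectives of Section 5.2 serve only to show sharpness and are not proposed for practical use.

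## A. Bounds on $a(\kappa)$ and Proof of Lemma 3

Bernstein's inequality gives $|F(x)|\le|x|$ for $F\in\mathcal E$, so $a(\kappa)\ge\kappa^2$. The function

$$F_0(x)=\frac2\pi\int_0^x\frac{1-\cos t}{t^2}\,dt$$

belongs to $\mathcal E$ and increases to $1$, so $a(\kappa)$ is finite.

For $\kappa\le2/3$ we use the sine integral $\operatorname{Si}(x)=\int_0^x t^{-1}\sin t\,dt$. It increases on $[0,\pi]$ to its global maximum $\operatorname{Si}(\pi)<1.86$. On $[\pi,\infty)$ it is at least $\operatorname{Si}(2\pi)>1.4$. The inequality $\operatorname{Si}(x)\ge x-x^3/18$ for $x\ge0$ gives $\operatorname{Si}(2\kappa^2)>1.9\kappa^2$. Hence $\operatorname{Si}/\operatorname{Si}(\pi)\in\mathcal E$ is at least $\kappa^2$ on $[2\kappa^2,\infty)$, and $a(\kappa)\le2\kappa^2$.

*Proof of Lemma 3.* Choose $a_1\in(a(\kappa),a)$ and $F_1\in\mathcal E$ with $F_1\ge\kappa^2$ on $[a_1,\infty)$. Let $F_2(x)$ be the average of $F_1(sx)$ over $s\in[a_1/a,1]$. Then $F_2\in\mathcal E$. Moreover $F_2(x)>\kappa^2$ for all $x\ge a$, since equality would make the odd entire function $F_1$ identically equal to $\kappa^2$.

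For $0<\delta<\min(1,\eta/2)$ put

$$V(x)=(1-\delta)\Big(\frac{\sin\delta x}{\delta x}\Big)^2,\qquad F=VF_2+(1-V)\,\kappa F_0 .$$

The function $F$ is odd, real and entire, has type at most $1+\eta$, and tends to $\kappa$ at $+\infty$. Since $0\le V\le1-\delta$, we have $|F|\le1-\delta(1-\kappa)$. The functions $V$, $V'$ and $F_0'$ are integrable, while $F_0$, $F_2$ and $F_2'$ are bounded. Hence $F'\in L^1$.

Choose $x_1>a$ with $\kappa F_0(x_1)>\kappa^2$. On $[x_1,\infty)$ we have $F-\kappa^2\ge\delta\,(\kappa F_0(x_1)-\kappa^2)>0$. On $[a,x_1]$, $F$ converges uniformly to $F_2$ as $\delta\to0$. For small $\delta$ this gives $\inf_{[a,\infty)}F>\kappa^2$. ∎

## B. Proof of Lemma 2

*Proof.* Let $S_j$ be the partial sums of the $X_i$. Montgomery-Smith's maximal inequality [13] states that, for independent identically distributed summands,

$$\mathbb P\big(\max_j|S_j|>t\big)\le9\,\mathbb P\big(|U|>t/30\big).$$

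Taking $t=60$ shows that all $|X_i|\le120$ outside an event of probability at most $9\delta$. This proves the first claim, and gives $\mathbb P(|\tilde U|\le2)\ge1-10\delta\ge1/2$.

Let $s^2$ be the variance of $\tilde U$. If $s=0$ then $|\tilde U|\le2$ almost surely. Otherwise, since the centred summands of $\tilde U$ are bounded by $240$, the Berry–Esseen theorem gives $\mathbb P(|\tilde U|\le2)\le C_0/s$ for an absolute constant $C_0$. Thus $s\le2C_0$. By Chebyshev's inequality, $\tilde U$ lies within $2s$ of its mean with probability at least $3/4$. Hence $|\mathbb E\tilde U|\le2+2s$, and $\mathbb E\tilde U^2$ is bounded by an absolute constant. ∎
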